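\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\Av}[1]{\Big\langle #1 \Big\rangle}
\newcommand{\bphi}{\bar{\phi}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Charge Convexity in Ferromagnetic $O(N)$ Lattice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We show that the two-point correlations of the ferromagnetic $O(N)$ model are log-concave in the charge, for every $N \ge 2$ and on every finite graph. We deduce the lattice form of the charge convexity conjecture for these models.

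Let $V$ be a finite set of sites, with couplings $J_{xy} = J_{yx} \ge 0$. The spins $(\sigma_x)_{x \in V}$ are unit vectors of $\R^N$, with density proportional to $\exp\big(\sum_{\{x,y\}} J_{xy}\, \sigma_x \cdot \sigma_y\big)$ with respect to the uniform law. Expectations are written $\av{\cdot}$, and the dot product is extended bilinearly to $\CC^N$.

Fix any nontrivial continuous homomorphism $\theta \mapsto R_\theta$ from $\R / 2\pi\Z$ to $SO(N)$. A complex polynomial $A$ in the coordinates of the spins has \emph{charge} $Q$ if applying $R_\theta$ to all the spins multiplies $A$ by $e^{iQ\theta}$. We write $\|A\|$ for the sum of the moduli of its coefficients. Let $q_0 \ge 1$ be the largest charge of a nonzero linear form, and choose orthonormal coordinates in which $\phi_x = \sigma_x^1 + i \sigma_x^2$ has charge $q_0$. In the standard example, $R_\theta$ rotates the first two coordinates and $q_0 = 1$. For integers $q \ge 0$, define
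\[
  G_q(x,y) = \av{\phi_x^q\, \bphi_y^q},
  \qquad
  c_q = \av{|\phi_y|^{2q}},
  \qquad
  g_q(x,y) = \frac{G_q(x,y)}{c_q}.
\]
Each spin is uniformly distributed, so $c_q \in (0,1]$ depends only on $N$ and $q$.

\begin{proposition}\label{th:main}
Let $N \ge 2$, and let $x$ and $y$ be distinct sites.
\begin{enumerate}
\item\label{item:concave} All the zeros of the entire function $u \mapsto \sum_{q \ge 0} g_q(x,y)\, u^q / q!$ are real and negative, and
\[
  g_{q-1}(x,y)\, g_{q+1}(x,y) \le g_q(x,y)^2 \qquad \text{for all } q \ge 1.
\]
\item\label{item:lowest} Assume that the couplings at each site add up to at most $K$. Call two sites \emph{close} if they are joined by a path of at most $r$ edges, each with coupling at least $1/K$. Let $A$ be a polynomial in the spins close to $x$, and $B$ a polynomial in the spins close to $y$, with $\deg A + \deg B \le D$. If $A$ has charge $q q_0$, then
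\[
  |\av{A B}| \le C\, \|A\|\, \|B\|\, g_q(x,y),
\]
where $C$ depends only on $N$, $K$, $r$ and $D$.
\item\label{item:exponents} On $\Z^d$, take nonnegative, summable, translation-invariant couplings that are positive between nearest neighbors. Let $\av{\cdot}$ be any weak limit of the models on growing boxes, with free or periodic boundary conditions. Fix a sequence of sites $x_n$ tending to infinity. For a polynomial $A$ in finitely many spins, with translates $A_x$, set
\[
  \Delta(A) = \limsup_{n \to \infty} \frac{- \log |\av{A\, \overline{A_{x_n}}}|}{2 \log |x_n|} \in [0, +\infty].
\]
Let $\Delta_q$ be the infimum of $\Delta(A)$ over all $A$ of charge $q q_0$. Then this infimum is attained at $A = \phi_0^q$, we have $\Delta_0 = 0$, and for all $p, q \ge 1$,
\[
  2 \Delta_q \le \Delta_{q-1} + \Delta_{q+1}
  \qquad \text{and} \qquad
  \Delta_{p+q} \ge \Delta_p + \Delta_q.
\]
\end{enumerate}
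\end{proposition}

Our starting point is the work of \citet{PD21}, who study the common value $X$ of two Skellam variables conditioned to be equal. When both variables are symmetric, $\mathbb{P}(X = q) / \mathbb{P}(X = 0)$ is the correlation $g_q$ between the ends of a chain of three spins with $N = 2$. The same identity holds on any graph. Each edge carries the difference of two independent Poisson variables whose mean is half its coupling, the resulting flow is conditioned to be conserved away from $x$ and $y$, and $X$ is its value. Those authors obtain a Gaussian limit for large parameters. Item~\ref{item:concave} says that one feature of the Gaussian, its log-concavity, holds for all couplings, all graphs and all $N \ge 2$. The constant in the inequality is optimal, since every $g_q$ tends to $1$ as $J_{xy} \to \infty$.

Motivated by the weak gravity conjecture, \citet{AP21} proposed that in a unitary conformal field theory, the lowest dimension of an operator of charge $q q_0$ is superadditive in $q$, for some $q_0$ of order one. The requirement on $q_0$ fails in some supersymmetric theories \citep{SW23}. For the critical $O(N)$ models in three dimensions, which are a basic test case, the evidence comes from perturbation theory, from expansions at large charge or large $N$ \citep{HORW15, MOR22} and from simulations \citep{BCO18}. The closest rigorous result that we know is the Gaussian inequality \citep{Br77}, which gives $\Delta(\phi_0^q) \ge q \Delta(\phi_0)$ when $N = 2$. Item~\ref{item:exponents} proves the conjectured inequality, and the stronger property of convexity, for the exponents of the lattice models. It holds in every dimension, for every circle of symmetries, and at every temperature, including the critical one. We do not prove that these exponents are finite, nor that the critical models have a conformal scaling limit.

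The proof combines the rotation symmetry with the multicomponent Lee--Yang theorem. For $N = 2$ and $3$, that theorem goes back to \citet{SF71}, \citet{DN75}, \citet{Du79} and \citet{LS81}. For general $N$, it was obtained in two recent preprints \citep{LYa, LYb}. The idea of extracting correlation inequalities from the location of the zeros appears in the work of \citet{Ne75}.

\section{Basic Case: The Charge Sits on a Single Site}\label{sec:single}

This section proves item~\ref{item:concave}. We begin with a standard consequence of the representation of spin systems by paths, for which we refer to \citet{BFS82}.

\begin{lemma}[Pairings]\label{th:pairings}
Let $x_1, \dots, x_n$ be sites, possibly repeated. There are numbers $W(\pi) \ge 0$, indexed by the pairings $\pi$ of $\{1, \dots, n\}$, such that for all $v_1, \dots, v_n \in \CC^N$,
\[
  \Av{\prod_{j=1}^n v_j \cdot \sigma_{x_j}} = \sum_\pi W(\pi) \prod_{\{j,k\} \in \pi} v_j \cdot v_k .
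\]
\end{lemma}

\begin{proof}
Expand the density in powers of the couplings and integrate each spin. On the sphere, the mean of a product of linear forms is a positive constant, depending only on their number and on $N$, times the Gaussian mean given by Wick's formula. Contracting the indices produces closed loops, each worth $N$, and paths that pair the vectors $v_j$. Thus each $W(\pi)$ is a series with nonnegative terms. For odd $n$ both sides vanish. For even $n$, taking all the $v_j$ equal to one real unit vector gives $\sum_\pi W(\pi) \le 1$, so the series converge.
\end{proof}

Let $e_1, \dots, e_N$ be the standard basis. The vectors $e_1 \pm i e_2, e_3, \dots, e_N$ have nonnegative dot products, so every monomial $M$ in the variables $\phi_u, \bphi_u, \sigma_u^3, \dots, \sigma_u^N$ has a nonnegative mean. Since $1 - \phi_u \bphi_u = \sum_{a \ge 3} (\sigma_u^a)^2$, it follows that
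\begin{equation}\label{eq:annihilate}
  0 \le \av{M \phi_u \bphi_u} \le \av{M} \le 1.
\end{equation}

We also obtain a lower bound. Under the assumption of item~\ref{item:lowest}, there is $\kappa \in (0,1]$, depending only on $N$, $K$, $r$ and $D$, such that
\begin{equation}\label{eq:close}
  G_k(u,u') \ge \kappa \qquad \text{whenever $u$ and $u'$ are close and $k \le D$.}
\end{equation}
Indeed, join them by a simple path $u = u_0, \dots, u_l = u'$ with $l \le r$ and couplings $J_1, \dots, J_l \in [1/K, K]$. Let $\av{\cdot}'$ be the model in which these couplings are set to zero. Expand their exponential factors, using
\[
  \sigma_u \cdot \sigma_v = \tfrac12 (\phi_u \bphi_v + \bphi_u \phi_v) + \sum_{a \ge 3} \sigma_u^a \sigma_v^a.
\]
All the resulting terms have a nonnegative mean, and keeping one of them gives
\[
  G_k(u,u') \ge e^{-lK} \prod_{j=1}^{l} \frac{(J_j/2)^k}{k!} \; \Av{\prod_{j=0}^{l} |\phi_{u_j}|^{2k}}'.
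\]
The density of a spin given all the others is at least $e^{-2K}$. Hence the last mean is at least $(e^{-2K} c_k)^{l+1}$, which proves~\eqref{eq:close}.

We turn to the Lee--Yang theorem. We claim no novelty for it, and include a proof so that the precise form we need can be checked here. The formulation with a Lorentz cone, and the reduction to a Gaussian operator acting on polynomials, are taken from the two preprints cited above. We repeatedly use \emph{Hurwitz's theorem}: on a connected open set, a locally uniform limit of zero-free holomorphic functions is either zero-free or identically zero.

Write the points of $\CC^N$ as $\zeta = (\zeta_1, \zeta_\perp)$, and set $\nabla_\perp^2 = \partial_2^2 + \dots + \partial_N^2$. A polynomial is \emph{stable} if it has no zero in the open convex cone
\[
  \Omega = \{ \zeta \in \CC^N : \im \zeta_1 > |\im \zeta_\perp| \}.
\]

\begin{lemma}[Wave Operator]\label{th:wave}
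If $p$ is stable and $t \ge 0$, then $e^{-t(\partial_1^2 - \nabla_\perp^2)} p$ is stable.
\end{lemma}

\begin{proof}
We work in the finite-dimensional space of polynomials of degree at most $\deg p$, on which all the exponentials below are invertible. Fix $\varepsilon > 0$ and define
\[
  L_0 = (1+\varepsilon) \partial_1^2 - \nabla_\perp^2,
  \qquad
  L = L_0 - i \varepsilon \partial_1,
  \qquad
  p_t = e^{-tL} p(\,\cdot + i \varepsilon e_1).
\]
Call a polynomial \emph{strictly stable} if it has no zero in $\Omega - i \delta e_1$ for some $\delta > 0$. This holds for $p_0$. It suffices to prove it for every $p_t$ with $t \ge 0$, since Hurwitz's theorem then applies as $\varepsilon \to 0$.

\emph{A first zero.} Suppose that some $p_t$ is not strictly stable, and let $t_0 \ge 0$ be the infimum of such times. Choose $t_n \to t_0$ and zeros $\zeta^{(n)} \in \Omega - i e_1 / n$ of $p_{t_n}$. Along a subsequence, the normalized translates $p_0(\cdot + \zeta^{(n)}) / \|p_0(\cdot + \zeta^{(n)})\|$ converge to a polynomial $P_0 \ne 0$. Set $P_t = e^{-tL} P_0$ and $P = P_{t_0}$. Translations commute with $L$, so $P(0) = 0$.

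Since $\Omega + \Omega \subset \Omega$, Hurwitz's theorem shows that $P_t$ is strictly stable whenever $p_t$ is. A strictly stable polynomial does not vanish at $0$, so $t_0 > 0$. Moreover $P_t$ is stable for $0 \le t < t_0$, and therefore also for $t = t_0$.

\emph{This zero is simple.} Let $H$ be the lowest nonzero homogeneous part of $P$, and $m \ge 1$ its degree. As $s \downarrow 0$,
\[
  s^{-m} P(s \zeta) \to H(\zeta)
  \qquad \text{and} \qquad
  s^{-m} P_{t_0 - s^2}(s \zeta) \to (e^{L_0} H)(\zeta).
\]
Both limits are thus stable. In particular $H(i e_1) \ne 0$, and we multiply $P_0$ by a constant so that $H(e_1) = 1$.

Let $v$ be a real unit vector orthogonal to $e_1$. For $s \in \CC \setminus [-1,1]$, one of the four points $\pm(s e_1 + v)$, $\pm i (s e_1 + v)$ lies in $\Omega$, so $H(s e_1 + v) \ne 0$. By homogeneity, $H(e_1 + s v) = \prod_{j=1}^m (1 + s \mu_j)$ with all the $\mu_j$ in $[-1,1]$. The vector $\ell = \nabla_\perp H(e_1)$ satisfies $\ell \cdot v = \sum_j \mu_j$. As $v$ is arbitrary, $\ell$ is real and $|\ell| \le m$. The Cauchy--Schwarz inequality gives
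\[
  \partial_v^2 H(e_1) = \Big(\sum_j \mu_j\Big)^2 - \sum_j \mu_j^2 \le \Big(1 - \frac1m\Big) (\ell \cdot v)^2.
\]
Summing over $v = e_2, \dots, e_N$, we get $\nabla_\perp^2 H(e_1) \le m(m-1) = \partial_1^2 H(e_1)$, and hence
\[
  (L_0 H)(e_1) \ge \varepsilon m (m-1).
\]
Suppose that $m \ge 2$. The polynomial $(e^{L_0} H)(s e_1) = s^m + (L_0 H)(e_1)\, s^{m-2} + \cdots$ has no root with $\im s > 0$, and its roots add up to zero. They are therefore real, and $(L_0 H)(e_1)$ is minus half the sum of their squares. This contradicts the last display. So $m = 1$ and $|\ell| \le 1$.

\emph{This zero moves in the wrong direction.} By the implicit function theorem, near $(t, \zeta) = (t_0, 0)$ we have
\[
  P_t(\zeta) = \big(\zeta_1 - \lambda(t, \zeta_\perp)\big)\, \rho(t, \zeta),
\]
with $\lambda$ and $\rho$ holomorphic. In the rest of the proof, these functions and their derivatives are evaluated at $(t_0, 0)$, where $\lambda = 0$, $\rho = 1$ and $\nabla_\perp \lambda = -\ell$. Stability forces $\im \lambda(t, \zeta_\perp) \le 0$ for real $\zeta_\perp$ and $t \le t_0$. Consequently $\im \partial_t \lambda \ge 0$, and the Hessian $\lambda''$ in the variables $\zeta_\perp$ has a negative semidefinite imaginary part. The equation $\partial_t P_t = -L P_t$ reads
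\begin{equation}\label{eq:velocity}
  \partial_t \lambda = \nabla_\perp^2 \lambda + 2\, \partial_w \rho - i \varepsilon,
  \qquad \text{where } w = (1 + \varepsilon, -\ell).
\end{equation}
Set $a = 1 + \varepsilon - |\ell|^2 > 0$. Expanding $P$ along $w$ gives
\[
  P(s w) = a s \big(1 + b s + O(s^2)\big),
  \qquad
  b = \partial_w \rho - \frac{\lambda''(\ell, \ell)}{2a}.
\]
Since $s w \in \Omega$ when $\im s > 0$, the nonzero roots $s_j$ of $P(sw)$ satisfy $\im s_j \le 0$. Thus $b = -\sum_j 1/s_j$ satisfies $\im b \le 0$, and so $\im \partial_w \rho \le 0$. Equation~\eqref{eq:velocity} now yields $\im \partial_t \lambda \le -\varepsilon$, a contradiction.
\end{proof}

\begin{lemma}[Lee--Yang]\label{th:leeyang}
The function
\[
  F(z,w) = \Av{\exp \sum_{u \in V} (z_u \phi_u + w_u \bphi_u)}
\]
has no zero in the region where all the $z_u$ and $w_u$ have positive real parts. It is the limit, locally uniformly on $\CC^V \times \CC^V$, of polynomials with the same property.
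\end{lemma}

\begin{proof}
Let $\Omega' = \{h \in \CC^N : \re h^1 > |\im h^\perp|\}$. The change of variables $\zeta = (i h^1, h^\perp)$ maps $\Omega'$ onto $\Omega$. By Lemma~\ref{th:wave}, the heat operator $e^{t \nabla^2}$ therefore preserves the set of polynomials without zeros in $\Omega'$.

It follows that $T_{uv} = \exp\big(\frac12 J_{uv} (\nabla_{h_u} + \nabla_{h_v})^2\big)$ preserves the set of polynomials $f$ without zeros in $(\Omega')^V$. To see this, fix $h \in (\Omega')^V$ and $\delta > 0$ such that $h_u - \delta e_1$ and $h_v - \delta e_1$ lie in $\Omega'$. Adding $k - \delta e_1$ to both $h_u$ and $h_v$ turns $f$ into a polynomial in $k$ without zeros in $\Omega'$. Apply the heat operator in $k$, and evaluate at $k = \delta e_1$.

For a single uniform spin, the product formula for Bessel functions gives
\[
  \int e^{h \cdot \sigma} d\sigma = \prod_{k \ge 1} \Big(1 + \frac{h \cdot h}{j_k^2}\Big),
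\]
where the $j_k$ are the positive zeros of the Bessel function of order $N/2 - 1$. No factor vanishes in $\Omega'$. Indeed, write $h = (a + ib, \alpha + i\beta)$ with $a > |\beta|$. If $h \cdot h$ is real, then $ab = -\alpha \cdot \beta$, so $|b| \le |\alpha|$ and $h \cdot h = a^2 - |\beta|^2 + |\alpha|^2 - b^2 > 0$.

Let $f_n(h) = \prod_{u \in V} \prod_{k \le n} (1 + h_u \cdot h_u / j_k^2)$. The polynomial $\big(\prod_{\{u,v\}} T_{uv}\big) f_n$ has no zero in $(\Omega')^V$. It equals $\mathbb{E} f_n(h + Y)$ for a centered real Gaussian vector $Y$, and $|f_n(h)| \le \exp \sum_u |h_u|$. By dominated convergence, it tends locally uniformly to
\[
  \int \exp\Big( \sum_u h_u \cdot \sigma_u + \frac12 \sum_{\{u,v\}} J_{uv} |\sigma_u + \sigma_v|^2 \Big) \prod_u d\sigma_u,
\]
which is a positive constant times $\av{\exp \sum_u h_u \cdot \sigma_u}$. Finally, take $h_u = z_u (e_1 + i e_2) + w_u (e_1 - i e_2)$. This vector lies in $\Omega'$ when $\re z_u > 0$ and $\re w_u > 0$. Since $F(0,0) = 1$, Hurwitz's theorem concludes the proof.
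\end{proof}

We now prove item~\ref{item:concave}, writing $g_q$ for $g_q(x,y)$. The joint density of $(\sigma_x, \sigma_y)$ depends only on $\sigma_x \cdot \sigma_y$, and $\phi^q$ is a spherical harmonic of degree $q$. By the Funk--Hecke formula, the conditional mean $\av{\phi_x^q \mid \sigma_y}$ is a constant multiple of $\phi_y^q$. Multiplying by $\bphi_y^q$ and averaging shows that the constant is $g_q$. Hence
\[
  E(u) := \sum_{q \ge 0} g_q \frac{u^q}{q!} = \av{e^{u \phi_x} \mid \sigma_y = e_1}.
\]
Let $F$ be the function of Lemma~\ref{th:leeyang} for the model on $V \setminus \{y\}$. Fixing $\sigma_y = e_1$ creates the fields $z_v = w_v = J_{vy}/2$. For $\eta > 0$, set $b_v = \eta + J_{vy}/2$. Then $E$ is the locally uniform limit, as $\eta \to 0$, of
\[
  E_\eta(u) = \frac{F(b + u \mathbf{1}_x, b)}{F(b,b)}.
\]

Rotating the first two coordinates of all the spins shows that $F(z,w) = F(e^{i\alpha} z, e^{-i\alpha} w)$ for real $\alpha$. Given $u \notin (-\infty, 0]$, choose $\alpha = -\frac12 \arg u$, so that $|\alpha| < \pi/2$. The numbers $e^{i\alpha} u$, $e^{i\alpha} b_v$ and $e^{-i\alpha} b_v$ all have positive real parts, so $E_\eta(u) \ne 0$. By Hurwitz's theorem and $E(0) = 1$, all the zeros of $E$ are real and negative.

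The function $E$ is real on the real axis, and $|E(u)| \le e^{|u|}$. By Hadamard's factorization, it is a locally uniform limit of real polynomials with only real roots. Every derivative $f$ of such a polynomial satisfies $f f'' \le (f')^2$ on $\R$, since it is zero or has only real roots. Passing to the limit in the derivative of order $q-1$ at the origin gives $g_{q-1} g_{q+1} \le g_q^2$. This last step is classical \citep{PS14}, and item~\ref{item:concave} is proved.

If $x$ and $y$ are joined by a path of positive couplings, then all the $g_q$ are positive by~\eqref{eq:close}, and $g_{q+1}/g_q \le g_1 \le 1$. Otherwise, $g_q = 0$ for $q \ge 1$. In both cases,
\begin{equation}\label{eq:monotone}
  G_k(x,y) \le g_k(x,y) \le g_q(x,y) \qquad \text{for } k \ge q.
\end{equation}

\section{General Case: The Charge Is Spread over Several Sites}\label{sec:spread}

The conjecture concerns the lowest dimension among all the operators of a given charge, so we must rule out an observable that decays more slowly than $\phi^q$. This is item~\ref{item:lowest}. Our tool is an inequality that moves one unit of charge at a time. It is a quantitative relative of the exchange properties found by \citet{Ba07, Ba10} for polynomials without zeros in a product of half-planes.

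Let $I$ be a finite set of labels. Each label $j$ carries a variable $\psi_j$, which is either $\phi_u$ (a \emph{source} at $u$) or $\bphi_u$ (a \emph{sink} at $u$). Several labels may carry the same variable. For $S \subset I$, set
\[
  m(S) = \Av{\prod_{j \in S} \psi_j} \in [0,1].
\]
By rotation invariance, $m(S) = 0$ unless $S$ is \emph{balanced}, meaning that it has as many sources as sinks. The symmetric difference is written $\sd$.

\begin{lemma}[Exchange]\label{th:exchange}
Let $S, T \subset I$ and $j \in S \sd T$. Then
\[
  m(S)\, m(T) \le \Big( \sum_k m(S \sd \{j,k\}) \Big) \Big( \sum_k m(T \sd \{j,k\}) \Big),
\]
where $k$ ranges over $(S \sd T) \setminus \{j\}$.
\end{lemma}

\begin{proof}
Say that a polynomial has the \emph{half-plane property} if it does not vanish when all its variables have positive real parts. We first show that $f(t) = \sum_{U \subset I} m(U) \prod_{k \in U} t_k$ has this property.

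In the approximating polynomials of Lemma~\ref{th:leeyang}, replace $z_u$ by $\eta > 0$ plus the sum of the $t_k$ over the sources at $u$, and likewise $w_u$ using the sinks. The result has no zero when $\re t_k \ge 0$ for all $k$. If a univariate polynomial $p$ has no zero with $\re t \ge 0$, then $\re (p'(0)/p(0)) \ge 0$, so $p(0) + t p'(0) \ne 0$ for $\re t > 0$. We may therefore discard the terms of degree at least two in each variable in turn, as in \citet{COSW04}, and keep the half-plane property. Passing to the limit in the approximation, then letting $\eta \to 0$, we obtain $f$. Hurwitz's theorem applies because $f(0) = 1$.

We may assume that $m(S) m(T) > 0$, so that $n = |S \sd T|$ is even. For each $k \in T$, replace $t_k$ by $1/t_k$ and multiply by $t_k$. Then set $t_k = 0$ for all $k \notin S \sd T$. This gives the polynomial
\[
  \sum_{U \subset S \sd T} m(T \sd U) \prod_{k \in U} t_k.
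\]
Its constant term is positive, so it has the half-plane property by Hurwitz's theorem. Only sets $U$ of even size contribute. Setting $t_k = s$ for all $k \ne j$ yields $p_0(s) + t_j\, p_1(s)$, where
\[
  p_0(s) = m(T) + \dots + a\, s^{n-2},
  \qquad
  p_1(s) = b\, s + \dots + m(S)\, s^{n-1},
\]
and $a$ and $b$ are the first and second sums in the statement. (If $n = 2$, each polynomial has a single term and the statement is an equality.)

Letting $t_j \to 0$ shows that $p_0$ has no zero with $\re s > 0$. In this half-plane, $R = p_1/p_0$ satisfies $\re R \ge 0$, for otherwise $t_j = -1/R(s)$ would give a zero. By Harnack's inequality in the half-plane, $R(s)/s$ is nonincreasing for real $s > 0$. Its limit at $0$ is $b/m(T)$. Its limit at infinity must then be finite, so $a > 0$ and $m(S)/a \le b/m(T)$.
\end{proof}

Since $m \le 1$, the lemma has the following consequence. If $m(S) m(T) > 0$ and $j \in S \sd T$, there is $k \in (S \sd T) \setminus \{j\}$ such that
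\begin{equation}\label{eq:move}
  m(S)\, m(T) \le |S \sd T|^2\, m(S \sd \{j,k\}).
\end{equation}
In particular, $S \sd \{j,k\}$ is balanced. For the rest of the section, we work under the assumptions of item~\ref{item:lowest}.

\subsection{Products of sources and sinks}

Let $S$ consist of at most $D$ labels. Each is declared either \emph{left}, and located close to $x$, or \emph{right}, and located close to $y$. The \emph{excess} of $S$ is its number of left sources minus its number of left sinks. We show that if the excess is at least $q \ge 0$, then
\begin{equation}\label{eq:monomial}
  m(S) \le C_1\, g_q(x,y),
\end{equation}
where $C_1$ depends only on $D$ and on the constant $\kappa$ of~\eqref{eq:close}. We may assume that $m(S) > 0$.

First we remove the misplaced labels. Suppose that $j \in S$ is a left sink or a right source. Applying~\eqref{eq:move} with $T = \emptyset$ gives $m(S) \le D^2\, m(S \setminus \{j,k\})$, where one of $j$ and $k$ is a source and the other a sink. Removing such a pair lowers the excess only if it consists of a left source and a right sink, which our choice of $j$ excludes. After at most $D/2$ removals, $S$ consists of $n$ left sources and $n$ right sinks, with $q \le n \le D/2$.

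Next we gather the sources at $x$. Suppose that $S$ has exactly $a$ sources at $x$, and another source at a site $u \ne x$. Enlarging $I$ if necessary, let $T$ consist of these $a$ sources at $x$, of one new source $j$ at $x$, and of $a+1$ new sinks at $u$. Then $m(T) = G_{a+1}(x,u) \ge \kappa$ and $|S \sd T| = 2n + 2$. By~\eqref{eq:move},
\[
  m(S) \le \kappa^{-1} (D+2)^2\, m(S \sd \{j,k\})
\]
for some $k \in (S \sd T) \setminus \{j\}$. Since $S \sd \{j,k\}$ is balanced, there are only two possibilities.
\begin{itemize}
\item The label $k$ is a source in $S \setminus T$. It is not located at $x$, and the exchange moves it to $x$.
\item The label $k$ is one of the new sinks. Then $S \sd \{j,k\}$ contains both a source and a sink at $u$. By~\eqref{eq:annihilate}, deleting this pair does not decrease $m$. The net effect is to move a source from $u$ to $x$.
\end{itemize}
Either way, the sinks of $S$ are unchanged and one more of its $n$ sources is at $x$. After at most $n$ steps, all of them are there. The same argument, with sources and sinks interchanged, brings all the sinks to $y$. The final mean is $G_n(x,y)$, which is at most $g_q(x,y)$ by~\eqref{eq:monotone}. This proves~\eqref{eq:monomial}.

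\subsection{Arbitrary polynomials}

Choose a unitary basis of $\CC^N$ made of common eigenvectors of the rotations $R_\theta$. For each vector $v$ of this basis, the linear form $v \cdot \sigma_u$ has a charge $\chi(v) \le q_0$. Rotations preserve the dot product, so $v \cdot v' = 0$ unless $\chi(v) + \chi(v') = 0$. In all cases, $|v \cdot v'| \le 1$.

Expand $A$ and $B$ as polynomials in these linear forms. This multiplies $\|A\|\,\|B\|$ by at most a constant depending on $N$ and $D$. Averaging $e^{-i q q_0 \theta} A(R_\theta \sigma)$ over $\theta$ leaves the function $A$ unchanged, and removes all its monomials whose charge is not $q q_0$. It is thus enough to treat
\[
  A = \prod_{j \text{ left}} v_j \cdot \sigma_{x_j},
  \qquad
  B = \prod_{j \text{ right}} v_j \cdot \sigma_{x_j},
  \qquad
  \sum_{j \text{ left}} \chi(v_j) = q q_0,
\]
where the left sites are close to $x$ and the right sites are close to $y$.

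Apply Lemma~\ref{th:pairings} to $\av{AB}$, and consider a pairing $\pi$ whose term is nonzero. The charges cancel within each pair. Hence the charge $q q_0$ is carried entirely by the left indices that are paired with right indices, and there are at least $q$ such pairs.

We now put sources and sinks on the same sites $x_j$. In each pair of $\pi$ that joins left to right, make the left index a source and the right index a sink. In every other pair, make either index a source and the other a sink. The resulting set $S$ has excess at least $q$. The numbers $W(\pi)$ do not depend on the vectors $v_j$, so Lemma~\ref{th:pairings} expresses $m(S)$ as a sum of nonnegative terms, one of which is $2^{|S|/2} W(\pi)$. By~\eqref{eq:monomial},
\[
  W(\pi) \le m(S) \le C_1\, g_q(x,y).
\]
There are at most $D!$ pairings, so $|\av{AB}| \le D!\, C_1\, g_q(x,y)$. This proves item~\ref{item:lowest}.

\section{Limit Case: The Lattice Is Infinite}

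In the setting of item~\ref{item:exponents}, choose $K$ at least as large as the sum of the couplings at a site and as the inverse of each nearest-neighbor coupling. This choice is valid in all large boxes. The inequalities of items~\ref{item:concave} and~\ref{item:lowest} and the bound~\eqref{eq:close} involve only finitely many spins, with constants independent of the box. They therefore hold in any weak limit.

Let $A$ have charge $q q_0$. Item~\ref{item:lowest}, applied with $B = \overline{A_{x_n}}$, gives
\[
  |\av{A\, \overline{A_{x_n}}}| \le C_A\, g_q(0, x_n),
\]
where $C_A$ does not depend on $n$. For $A = \phi_0^q$, the left-hand side equals $c_q\, g_q(0, x_n)$. Hence
\[
  \Delta_q = \Delta(\phi_0^q) = \limsup_{n \to \infty} \delta_n(q),
  \qquad \text{where} \quad
  \delta_n(q) = \frac{-\log g_q(0, x_n)}{2 \log |x_n|}.
\]
For large $n$, the function $\delta_n$ is finite by~\eqref{eq:close}, nonnegative, zero at $q = 0$, and convex by item~\ref{item:concave}. Thus, for $p, q \ge 1$,
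\[
  2 \delta_n(q) \le \delta_n(q-1) + \delta_n(q+1)
  \qquad \text{and} \qquad
  \delta_n(q) \le \frac{q}{p+q}\, \delta_n(p+q).
\]
Taking upper limits gives $2 \Delta_q \le \Delta_{q-1} + \Delta_{q+1}$ and $\Delta_q \le \frac{q}{p+q} \Delta_{p+q}$. Adding the last inequality to its counterpart for $\Delta_p$ gives $\Delta_p + \Delta_q \le \Delta_{p+q}$. This completes the proof of Proposition~\ref{th:main}.

\end{document}
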